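\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gdet}{\operatorname{gdet}}
\newcommand{\mono}{\operatorname{mono}}
\newcommand{\Lo}{\mathcal L}
\newcommand{\En}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{Learning Bipartite Graph Laplacians from Few Samples:\\
A Nearly Tight Exponential Gap unless $\mathsf{NP}=\mathsf{RP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ samples of a Laplacian Gaussian Markov random field on an unknown connected bipartite graph with $p$ nodes, and must output a bipartite graph with small Stein loss per node. Maximum likelihood over all bipartitions has loss $O(\sqrt{\log p/n})$. We study what is possible in polynomial time. First, we give an algorithm with loss $O((\log\log n)^2/\log n)$ whenever $n$ exceeds a fixed power of $\log p$. It needs no assumption on the degrees, weights or eigenvalues. Second, for $n=\lfloor p^a\rfloor$ with fixed $0<a<1/2$, we show that no polynomial-time algorithm guarantees loss $c/\log p$, for an absolute constant $c>0$, unless $\mathsf{NP}=\mathsf{RP}$. In this range, and under this hypothesis, the best polynomial-time rate is therefore $1/\log n$ up to a factor $(\log\log n)^2$. Third, for graphs of average degree at most $d$, loss $\eps$ is attainable in polynomial time from $(d/\eps)^{O(1)}\log p$ samples.
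\end{abstract}

\section{Introduction}

A standard way to learn a graph from data is to treat its Laplacian as the precision matrix of a Gaussian Markov random field (GMRF). Given the sample covariance $S$, one solves
\begin{equation}\label{mle}
\underset{w'\in\mathcal F}{\text{minimize}}\quad \tr(S\,\Lo w')-\log\gdet(\Lo w'),
\end{equation}
where $\Lo w'$ is the Laplacian with edge weights $w'\ge0$, $\gdet$ is the product of the nonzero eigenvalues, and $\mathcal F$ is a set of connected graphs. Without structural constraints the problem is convex.

Kumar, Ying, Cardoso and Palomar \cite{kumar} impose structure through constraints on eigenvalues. One of their main cases is the bipartite graph with unknown sides, which they encode by a symmetric adjacency spectrum. Their guarantee is convergence to KKT points of a relaxed problem. This leaves open the question that motivates the method: \emph{if the data come from a bipartite graph, can an efficient algorithm find a bipartite graph that explains them, and from how many samples?}

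Worst-case hardness of \eqref{mle} would not answer this question, because $S$ is generated by the model. Nor can one always detect the edges and then two-color them. When $n\ll p$, the edges of a dense part are individually invisible, as is the choice between two nearly equal variables as the endpoint of an edge.

We show that efficient consistent learning is possible for every connected bipartite graph. We also show that, unless $\mathsf{NP}=\mathsf{RP}$, it can need exponentially more samples than either exhaustive search or ignoring the structure.

\subsection{Related work}

The closest statistical result is due to Pavez \cite{pavez22}, following Soloff, Guntuboyina and Jordan \cite{soloff}. He proves the rate $\sqrt{\log p/n}$ in symmetrized Stein loss for \eqref{mle} over any prescribed edge set that contains the true one. This gives a bipartite estimate when the sides are known. Such estimates can be sparsified with controlled loss \cite{echave}, but sparsification does not make them bipartite.

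For unknown sides, Pavez, Egilmez and Ortega \cite{pavez18} compute an approximate maximum cut and then fit the weights. Our algorithms share that outline. The new work lies in finding the cut and in proving that it suffices even when it is far from the true one. Kelner, Koehler, Meka and Moitra \cite{kelner} recover the graph of an attractive Gaussian model without a condition number bound, assuming bounds on the maximum degree and the smallest nonzero partial correlation. Like them, we combine node-wise regression with electrical arguments. We know of no earlier polynomial-time bipartite estimator that is consistent for $n\ll p$ uniformly over all weights.

Hardness caused by a prescribed output class goes back to Pitt and Valiant \cite{pitt}. Zhang, Wainwright and Jordan \cite{zhang} derived a gap of this type for sparse regression. As in those works, our lower bound rests on a worst-case complexity hypothesis.

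\subsection{Summary of contributions}

Throughout, the true graph is connected and bipartite, and the output must be exactly bipartite.
\begin{itemize}
\item \textbf{Sparse graphs (Theorem \ref{thm:sparse}).} For average degree at most $d$ and arbitrary weights, $(d/\eps)^{O(1)}\log p$ samples give loss $\eps$ in polynomial time.
\item \textbf{Arbitrary graphs (Theorem \ref{thm:dense}).} For $n\ge(\log p)^{C_0}$, with $C_0$ an absolute constant, loss $O((\log\log n)^2/\log n)$ is attainable in polynomial time.
\item \textbf{A nearly matching lower bound (Theorem \ref{thm:hard}).} For $n=\lfloor p^a\rfloor$ with fixed $0<a<1/2$, loss $c/\log p$ cannot be guaranteed in polynomial time unless $\mathsf{NP}=\mathsf{RP}$.
\end{itemize}
To see the size of the gap, put $\eps=c/\log p$. Exhaustive search reaches loss $\eps$ with $O(\eps^{-3})$ samples. Under the hypothesis, $e^{ac/\eps}$ samples are not enough for any efficient algorithm, while $\exp(O(\eps^{-1}\log^2\eps^{-1}))$ are enough for ours.

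\subsection{Outline and Notation}

Section \ref{sec:form} formulates the problem and reduces it to finding a coloring. Sections \ref{sec:sparse} and \ref{sec:dense} give the algorithms, Section \ref{sec:hard} gives the lower bound, and Section \ref{sec:end} concludes. The longer proofs are in the Appendix.

The letters $C,c$ denote positive absolute constants that may change between lines. For a vector $a$ we write $a^{\otimes2}=aa^T$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. A sum over $uv$ runs over unordered pairs. A \emph{coloring} is a map $s:V\to\{\pm1\}$, and $uv$ is \emph{monochromatic} if $s_u=s_v$. Running times count arithmetic operations. Convex programs are solved to inverse polynomial accuracy, which affects only constants.

\section{Problem Formulation}\label{sec:form}

Let $w$ be the weights of a connected bipartite graph on $V$, with $|V|=p\ge3$. Let $s^*$ be its bipartition and $\Theta=\Lo w$. We observe independent $x^{(1)},\dots,x^{(n)}\sim\mathcal N(0,\Theta^\dagger)$ and put $S=\frac1n\sum_i(x^{(i)})^{\otimes2}$. The Stein loss of a connected graph $w'$ is
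\[
\ell(w')=\frac{\D(w')}{p-1},\qquad
\D(w')=\tr(\Theta^\dagger\Lo w')-\log\frac{\gdet\Lo w'}{\gdet\Theta}-(p-1).
\]
Here $\D$ is twice the Kullback--Leibler divergence from the true model to the fitted one. A disconnected graph has infinite loss.

\subsection{Resistance geometry}

Put $X_u=(\Theta^\dagger)^{1/2}e_u$, so that $R_{uv}=\|X_u-X_v\|^2$ is the effective resistance. On $\mathbf 1^\perp$ define
\[
M(w')=\sum_{uv}w'_{uv}(X_u-X_v)^{\otimes2}.
\]
Then $M(w)=I$ and $\D=\tr M-\log\det M-(p-1)$. We call $w_{uv}R_{uv}$ the \emph{leverage} of an edge. Deleting edges changes $M$ in trace norm by their total leverage. Write
\[
d_u=\sum_vw_{uv},\quad t_u=\sum_vw_{uv}R_{uv},\quad
\rho_u=\min_{v\ne u}R_{uv},\quad \En(f)=f^T\Theta f.
\]
We use the following standard facts \cite{lyons}.
\begin{itemize}
\item[(F1)] $R$ is a metric. Leverages are the edge probabilities of a random spanning tree, so the edges inside a nonempty set $U$ have total leverage at most $|U|-1$. Also $\sum_ut_u=2(p-1)$ and $1\le d_u\rho_u\le t_u$.
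\item[(F2)] If $\sum_ua_u=0$, then $|\sum_ua_uf(u)|\le\En(f)^{1/2}\|\sum_ua_uX_u\|$. For $u\neq v$ there is $f:V\to[0,1]$ with $f(u)=1$, $f(v)=0$ and $\En(f)=1/R_{uv}$.
\item[(F3)] For nonempty $T\subset V$, the projection $\phi_u$ of $X_u$ onto the affine hull of $\{X_t:t\in T\}$ lies in their convex hull. With $\xi_u=X_u-\phi_u$, the Green function $G_{uv}=\langle\xi_u,\xi_v\rangle$ satisfies $0\le G_{uv}\le G_{uu}$, $\En(G_{u\cdot})=G_{uu}$, and
\[
\sum_yw_{uy}(G_{uv}-G_{yv})=\mathbf 1[u=v]\qquad(u\notin T).
\]
Since $M(w)=I$, we also have $\sum_{uv}w_{uv}\|\phi_u-\phi_v\|^2=|T|-1$.
\end{itemize}

Put $\hat X_u=n^{-1/2}(x^{(1)}_u,\dots,x^{(n)}_u)$, and define $\hat R$ and $\hat\rho$ from these vectors. For coefficient vectors $a,b$ with zero sum,
\begin{equation}\label{polar}
\Big\langle\sum_ua_uX_u,\sum_vb_vX_v\Big\rangle=-\frac12\sum_{u,v}a_ub_vR_{uv},
\end{equation}
and the same holds with hats. Let $n\ge C\log p$. By the $\chi^2$ tail bound, with probability at least $1-p^{-2}$,
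\begin{equation}\label{event}
|\hat R_{uv}-R_{uv}|\le\lambda R_{uv}\ \text{ for all }u,v,
\qquad\lambda=C\sqrt{\log p/n}\le1/10 .
\end{equation}
Our upper bounds use nothing else about the data. We assume \eqref{event} in all their lemmas and proofs.

\subsection{The likelihood benchmark}

The first lemma is a variant of the consistency theorem of \cite{pavez22}.

\begin{lem}\label{lem:mle}
For any set $\mathcal F$, if $\hat w\in\mathcal F$ solves \eqref{mle} to within $\lambda p$, then $\ell(\hat w)\le2\inf_{\mathcal F}\ell+C\lambda$.
\end{lem}
\begin{proof}
We have $\tr(S\Lo w')=\sum w'_{uv}\hat R_{uv}$. Up to an additive constant, the objective therefore differs from $\D(w')$ by at most $\lambda\tr M(w')$. The inequality $x\le2(x-1-\log x)+2$ gives $\tr M\le2\D+2p$. Hence $(1-2\lambda)\D(\hat w)\le(1+2\lambda)\D(w')+5\lambda p$ for all $w'\in\mathcal F$.
\end{proof}

In particular, exhaustive search over bipartitions has loss $O(\sqrt{\log p/n})$.

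\subsection{From a coloring to a bipartite graph}

A monochromatic edge is harmless when one endpoint is very close to another node, because the edge can be moved there. We therefore measure the conflicts of a graph $w'$ with a coloring $s$ by
\[
\mono_s(w')=\sum_{uv:\ s_u=s_v}w'_{uv}\min(\rho_u,\rho_v).
\]
The procedure $\textsf{Fit}(s,\eps)$ has three steps.
\begin{enumerate}
\item Let $\nu(u)$ be the $\hat R$-nearest node to $u$, with ties broken by a fixed order of pairs. Let $B$ be the set of $u$ such that $s_v=s_u$ whenever $\hat R_{uv}\le\hat\rho_u/\eps^2$.
\item Choose a coloring $s'$ with $s'=s$ outside $B$ and $s'_u=-s'_{\nu(u)}$ on $B$. This is possible because every cycle of $\nu$ has length two.
\item Solve the convex problem \eqref{mle} over the graphs with bipartition $s'$.
\end{enumerate}

\begin{lem}\label{lem:fit}
Let $0<\eps\le1/2$. Suppose that some weights $w'\ge0$ satisfy
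\begin{equation}\label{goal}
\|M(w')-I\|_*=O(\eps p),\qquad\mono_s(w')=O(\eps^4p).
\end{equation}
Then $\textsf{Fit}(s,\eps)$ returns a bipartite graph of loss $O(\eps\log(1/\eps)+\lambda)$.
\end{lem}
\begin{proof} See Appendix \ref{app:fit}.\end{proof}

The weights $w'$ only have to exist. Both algorithms below produce a coloring that admits \eqref{goal} with probability at least $1/2$. Repeating $O(\log p)$ times and keeping the best objective raises the overall success probability to $1-1/p$, by Lemma \ref{lem:mle}.

\subsection{Node-wise regression}

Fix $K\ge1$ and a node $u$. Among probability vectors $\mu$ on $V\setminus\{u\}$ with $\sum_v\mu_v\hat R_{uv}\le2K\hat\rho_u$, minimize
\[
\hat V(\mu)=\Big\|\hat X_u-\sum_v\mu_v\hat X_v\Big\|^2 .
\]
Call a feasible $\mu$ \emph{near-optimal} if it is within $12\lambda K\hat\rho_u$ of the minimum. For a minimizer, put $\tilde w_{uv}=\mu_v/\hat V(\mu)$, or zero if the minimum vanishes.

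\begin{lem}\label{lem:row}
Suppose that $t_u\le K$ and $\lambda K^2\le c$. Then $\mu^*_v=w_{uv}/d_u$ is near-optimal. For every near-optimal $\mu$ and every $f:V\to[0,1]$,
\[
\Big|\sum_v(\mu_v-\mu_v^*)f(v)\Big|\le C\sqrt{\lambda K\rho_u\En(f)},
\]
\[
\Big|\sum_v(\tilde w_{uv}-w_{uv})f(v)\Big|\le Cd_u\Big(\lambda K^2+\sqrt{\lambda K\rho_u\En(f)}\Big).
\]
\end{lem}
\begin{proof}
The vector $\mu^*$ is feasible because $\sum\mu^*_vR_{uv}=t_u/d_u\le K\rho_u$. By (F3) with $T=V\setminus\{u\}$, the population objective is $1/d_u+\|\sum(\mu_v-\mu^*_v)X_v\|^2$. By \eqref{polar} and the triangle inequality, it differs from $\hat V(\mu)$ by at most $2\lambda\sum\mu_vR_{uv}\le6\lambda K\hat\rho_u$.

So $\mu^*$ is near-optimal, and every near-optimal $\mu$ has $\|\sum(\mu_v-\mu^*_v)X_v\|^2\le C\lambda K\rho_u$. The minimum of $\hat V$ is $(1+O(\lambda K^2))/d_u$, since $\rho_u\le K/d_u$. Now apply (F2).
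\end{proof}

\subsection{Combinatorial subroutines}

We use three published randomized polynomial-time algorithms.
\begin{itemize}
\item[(A1)] If a graph of total weight $W$ has a coloring of monochromatic weight $U$, one can find a coloring of expected monochromatic weight $O(\sqrt{UW})$ \cite{gw}.
\item[(A2)] A metric space with at most $p$ points can be randomly partitioned into sets of diameter at most $\Delta$, so that points at distance $\delta$ are separated with probability $O(\delta\log p/\Delta)$ \cite{bartal}.
\item[(A3)] The minimum ratio of the weight of a cut to the number of nodes on its smaller side can be approximated within $O(\log p)$ \cite{lr}.
\end{itemize}

\section{Learning Sparse Bipartite Graphs Via Nominated Edges (\textsf{BGN})}\label{sec:sparse}

Suppose that the average degree is at most $d\ge1$. Set
\[
\Gamma=\eps^{-4},\qquad\theta=\frac{\eps^2}{2d\Gamma},\qquad K=\frac d{(\eps\theta)^2}.
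\]
Regression can confuse a hub with the average of its neighbors. We therefore test the \emph{largest} coefficient that is compatible with the data.

\medskip\noindent\textbf{Algorithm 1 (\textsf{BGN}).}
\begin{enumerate}
\item Node $u$ \emph{nominates} $v$ if $\hat R_{uv}\le\Gamma\min(\hat\rho_u,\hat\rho_v)$ and some near-optimal $\mu$ for $u$ has $\mu_v\ge\theta$. This is a convex test.
\item Cancel the nominations of every node that makes more than $2/\theta$ of them.
\item Color the unweighted graph of nominations by (A1), and apply $\textsf{Fit}$.
\end{enumerate}

\begin{thm}\label{thm:sparse}
Let the true graph be connected and bipartite, with average degree at most $d$ and arbitrary positive weights. If $0<\eps\le1/2$ and $n\ge(d/\eps)^C\log p$, then \textsf{BGN}, with repetition, runs in polynomial time and with probability at least $1-1/p$ returns a bipartite graph of loss $O(\eps\log(1/\eps))$.
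\end{thm}
\begin{proof} See Appendix \ref{app:sparse}.\end{proof}

Replacing $\eps$ by $c\eps^2$ gives loss $\eps$. Taking $d=p$ and using Pinsker's inequality, every connected bipartite model can be learned to total variation distance $\delta$, with a bipartite output, from $(p/\delta)^{O(1)}$ samples in polynomial time.

\section{Learning Arbitrary Bipartite Graphs Via Balancing (\textsf{BGB})}\label{sec:dense}

In a dense graph, much of the weight may lie on undetectable edges. We group the nodes into clusters in which these edges act like a star with a virtual center. Only their total weight at each node then matters. They can be replaced by a complete bipartite graph, provided the two colors carry equal totals. Arranging this balance is a subset-sum problem.

Assume $n\ge(\log p)^{C_0}$ and set
\[
\eps=\frac{\log\log n}{\log n},\quad\Gamma=\eps^{-4},\quad
\Lambda=n^{1/5000},\quad N=\Lambda^{41},\quad K=\Lambda^{110}.
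\]
For large $C_0$, the number $\Lambda$ exceeds any prescribed constant, $\Lambda\ge(\Gamma\log p)^{20}$, and $\lambda\le K^{-10}$.

\subsection{Regions}

Draw $\omega$ uniformly from $[0,1]$. For $j\in\mathbb Z$ and $r=\Lambda^{(j+\omega)/2}$, the nodes with $2r\le\hat\rho_u<2r\Lambda^{1/2}$ form a \emph{band}. Split each band into \emph{regions} by (A2), using the metric $\hat R^{1/2}$ and diameter $(\Lambda r/2)^{1/2}$.

When working with a region $W$, we measure resistances in units of $r$ and weights in units of $1/r$. This leaves $M$, leverages and $\mono$ unchanged. For $u\in W$,
\begin{equation}\label{units}
1\le\rho_u\le4\Lambda^{1/2},\qquad d_u\le t_u,\qquad
w_{uv}\le1\ \ (v\in V),\qquad R_{uv}\le\Lambda\ \ (v\in W).
\end{equation}

\subsection{Clusters}

In each region, let $T$ contain one fixed node $t_0$ and every other node independently with probability $\Lambda^{-12}$. Let $\phi,\xi,G$ be as in (F3) for this $T$. For $u\in W$, let $\hat\phi_u$ be the projection of $\hat X_u$ onto the convex hull of $\{\hat X_t:t\in T\}$, and put
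\[
\hat G_{uv}=\langle\hat X_u-\hat\phi_u,\hat X_v-\hat X_{t_0}\rangle\qquad(v\in V).
\]
Split $W$ into \emph{clusters} by (A2), using the distances $\|\hat\phi_u-\hat\phi_v\|$ and diameter $\Lambda^{-3}$.

A cluster $Q$ is \emph{large} if $|Q|>N$, and \emph{small} otherwise. A node $o$ of a large cluster is its \emph{center} if $\hat G_{oo}\le4\Lambda^{-6}$. We will see that there is at most one. The \emph{members} of a large cluster are its other nodes with $\hat G_{uu}\le\Gamma\hat\rho_u$.

\subsection{Weak degrees and candidate pairs}

For a large cluster, put $\alpha=5\Lambda^{-6}$ if it has a center and $\alpha=\Lambda^{-6}$ otherwise. Let $\chi(t)=\min\{1,(2-t/\alpha)_+\}$. The \emph{weak part} of an edge $uv$ at a member $u$ is $w_{uv}\chi(G_{uv})$. The \emph{weak degree} of $u$ is
\[
\kappa_u=\sum_{v\in V}w_{uv}\chi(G_{uv}).
\]
Its estimate $\hat\kappa_u$ is $\min\{\Lambda^6,\sum_v\tilde w_{uv}\chi(\hat G_{uv})\}$, rounded down to a multiple of $\Lambda^{-4}$.

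Every pair in a small cluster is a \emph{candidate}. A pair in a large cluster is a candidate if neither node is the center and $\min(\hat G_{uv},\hat G_{vu})\ge\alpha/2$. Give each candidate the weight $c_{uv}=\min(1,\tilde w_{uv},\tilde w_{vu})$.

\subsection{\textsf{BGB} algorithm summary}

\noindent\textbf{Algorithm 2 (\textsf{BGB}).}
\begin{enumerate}
\item Compute the regions, the clusters, $\hat\kappa$ and $c$.
\item Color the graph $c$ by (A1), obtaining $\sigma$.
\item Using (A3), split the clusters repeatedly along cuts of ratio $O(\Lambda^{-4}\log p)$, until every cut of every resulting \emph{part} has ratio at least $\Lambda^{-4}$.
\item In each large cluster without a center, flip $\sigma$ on some parts so that the new coloring $s$ minimizes $|\sum_{\text{members}}s_u\hat\kappa_u|$. Elsewhere let $s=\sigma$, except that each center gets the color with the smaller total $\hat\kappa$ in its cluster.
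\item Return $\textsf{Fit}(s,\eps)$.
\end{enumerate}
Step 4 is a dynamic program over $O(p\Lambda^{10})$ possible sums.

\begin{thm}\label{thm:dense}
There are absolute constants $C_0,C$ with the following property. For every connected bipartite weighted graph and every $n\ge(\log p)^{C_0}$, \textsf{BGB}, with repetition, runs in time polynomial in $p$ and $n$. With probability at least $1-1/p$ it returns a bipartite graph $\hat w$ with
\[
\ell(\hat w)\le C\,\frac{(\log\log n)^2}{\log n}.
\]
\end{thm}
\begin{proof} See Appendix \ref{app:dense}.\end{proof}

\section{Hardness Via Hidden Balance Constraints}\label{sec:hard}

The logarithmic rate comes from cutting the edges between bands. We now show that a loss of this kind cannot be avoided. Paths that cross $\log p$ scales can link the balance conditions of many clusters into a hard constraint problem.

An instance of 2-in-4-SAT has $m$ clauses. Each lists four $\pm1$ variables, with repetition allowed, and is satisfied if their sum is zero. Given an instance and $N=2^t$, build the following graph.
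\begin{itemize}
\item \textbf{Clouds.} Each of the four positions in each clause gets a cloud of $N$ nodes.
\item \textbf{Paths.} For each variable, place a bounded-degree expander on the union of its clouds. Replace each expander edge by a path with $2t+2$ edges, of weights $1,\frac12,\dots,2^{-t},2^{-t},\dots,\frac12,1$.
\item \textbf{Connectors.} Each clause gets $N$ connectors. A connector has four \emph{ports} $a_1,a_2,b_1,b_2$ and two further nodes $a',b'$. The four edges $a_ib_j$ have weight $1$. The four edges $a'a_i$, $b'b_i$ have weight $2$.
\item \textbf{Wiring.} For each connector, choose a bijection from its ports to the clouds of its clause. Join each port to every node of its cloud with weight $1/N$.
\end{itemize}
The number of nodes $p$ is of order $mN\log N$.

Given a satisfying assignment, call a wiring \emph{proper} if, in every connector, $a_1$ and $a_2$ go to clouds of equal value. The graph is then bipartite: color each cloud by its value and each port oppositely to its cloud. We will show that the samples hide a random proper wiring, while every accurate bipartite fit reveals a nearly satisfying assignment.

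\begin{thm}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Fix $0<a<1/2$. Suppose that a randomized polynomial-time algorithm, given $n=\lfloor p^a\rfloor$ samples, returns with probability at least $2/3$ a bipartite graph of loss at most $c/\log p$. Suppose that it does so for all large $p$ and all connected bipartite graphs with nonzero weights in $[1/p,2]$. Then $\mathsf{NP}=\mathsf{RP}$.
\end{thm}
\begin{proof} See Appendix \ref{app:hard}.\end{proof}

Here the algorithm is a Turing machine that reads polynomially many bits of each sample.

\section{Discussion and Conclusion}\label{sec:end}

\subsection{Discussion}

Theorem \ref{thm:hard} covers every polynomial-time method whose output is exactly bipartite. This includes a spectral relaxation followed by any efficient rounding. It does not cover outputs that are only approximately bipartite.

Our guarantees concern the fitted distribution, and we do not claim to recover the true sides. The exponents in the algorithms are unoptimized and too large for practice. We have not determined whether the factor $(\log\log n)^2$ is needed. We also do not know the sample size, between about $\sqrt p$ and $p^{O(1)}$, at which the gap closes.

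\subsection{Conclusion}

Bipartite Laplacian GMRFs on connected graphs can be learned consistently, with a bipartite output, in polynomial time and from polylogarithmically many samples. Bounded average degree gives a rate polynomial in $\log p/n$. For general graphs and $n=\lfloor p^a\rfloor$ with fixed $0<a<1/2$, the best efficient rate is $1/\log n$ up to a factor $(\log\log n)^2$, unless $\mathsf{NP}=\mathsf{RP}$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:fit}}\label{app:fit}

\paragraph{Moving the edges.}
Every node $u$ has nodes of both $s'$-colors within resistance $C\rho_u/\eps^2$. For $u\in B$, take $u$ and $\nu(u)$. For $u\notin B$, there is $v$ with $s_v\neq s_u$ and $\hat R_{uv}\le\hat\rho_u/\eps^2$. Either $v\notin B$ keeps its color, or $v$ and $\nu(v)$ have both colors and $\hat R_{v\nu(v)}\le\hat R_{uv}$.

We move each edge $uv$ of $w'$ to a pair with different $s'$-colors.
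\begin{itemize}
\item If $s_u\ne s_v$, replace each endpoint whose color changed by its nearest node. Such an endpoint lies in $B$, so it moves by resistance at most $C\eps^2R_{uv}$.
\item If $s_u=s_v$, move the endpoint with smaller $\rho$ to a node whose color is opposite to that of the other endpoint. It moves by at most $C\min(\rho_u,\rho_v)/\eps^2$.
\end{itemize}
Let $a_e,b_e$ be the old and new difference vectors of an edge. By \eqref{goal}, $\sum w'_e\|a_e\|^2=O(p)$ and $\sum w'_e\|a_e-b_e\|^2=O(\eps^2p)$. Also $\|a^{\otimes2}-b^{\otimes2}\|_*\le2\|a\|\|a-b\|+\|a-b\|^2$. By Cauchy--Schwarz, the matrix $M_1$ of the moved graph satisfies $\|M_1-I\|_*=O(\eps p)$.

\paragraph{Controlling small eigenvalues.}
Let $T_0$ be an $R$-minimum spanning tree among the pairs with different $s'$-colors. Give its edges the weights $1/R_f$, and let $M_0$ be its matrix, so that $\tr M_0=p-1$. Any $u,v$ are joined by at most two such pairs, of resistance at most $CR_{uv}/\eps^2$. Hence every edge of the $T_0$-path from $u$ to $v$ obeys this bound.

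Put $\theta=\eps^5$, and expand $\det(\eps M_0+\theta I)/\det(\eps M_0)$ by the matrix-tree theorem. Each term is a spanning tree that uses $k$ true edges and omits $k$ edges of $T_0$. By bijective basis exchange \cite{brualdi}, the omitted edges $f$ can be matched to the true edges $e$ so that $f$ lies on the $T_0$-path of $e$. The term is therefore at most $\prod_e(C\theta\eps^{-3}w_eR_e)$.

There are at most $p^k/k!$ omitted sets, and the leverages sum to less than $p$. Thus
\[
\frac{\det(\eps M_0+\theta I)}{\det(\eps M_0)}
\le\sum_k\frac{(C\eps^2p^2)^k}{k!^2}\le e^{O(\eps p)}.
\]
The ratio $\det(A+\theta I)/\det A$ decreases in $A$ in the semidefinite order. Hence
\[
-\log\det(M_1+\eps M_0)\le-\log\det(M_1+\theta I)+O(\eps p)=O(\eps p\log(1/\eps)),
\]
where we used $-\log(x+\theta)\le2\log(1/\theta)|x-1|$ for $x\ge0$. Also $\tr(M_1+\eps M_0)\le p-1+O(\eps p)$. So a graph with bipartition $s'$ has loss $O(\eps\log(1/\eps))$, and Lemma \ref{lem:mle} applies. \qed

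\subsection{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

Call $uv$ \emph{short} if $\hat R_{uv}\le\Gamma\min(\hat\rho_u,\hat\rho_v)$. Let $u$ have at most $K$ neighbors, so that $t_u\le K$, and let $uv$ be short.

For each $y\ne v$ that is $u$ or a neighbor of $u$, take the function from (F2) that is $1$ at $v$ and $0$ at $y$. Their minimum $f$ has $\En(f)\le(K+1)/\rho_v$, since the energy of a minimum is at most the sum of the energies. As $\rho_u\le2\Gamma\rho_v$, Lemma \ref{lem:row} gives, for every near-optimal $\mu$,
\[
\mu_v\le\sum_y\mu_yf(y)\le\mu^*_v+CK\sqrt{\lambda\Gamma}\le\mu_v^*+\theta/2 .
\]
Thus $u$ nominates only true neighbors, and at most $2/\theta$ of them. It nominates every $v$ with $uv$ short and $\mu^*_v\ge\theta$.

At most $dp/K$ nodes have more than $K$ neighbors. So there are at most $2p/\theta$ nominations, of which at most $2dp/(K\theta)$ are false. By (A1), with probability at least $1/2$, only $O(\sqrt{d/K}\,p/\theta)=O(\eps p)$ nominations are monochromatic. Each has leverage at most $1$.

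By (F1), each of the following classes of true edges also has total leverage $O(\eps p)$:
\begin{itemize}
\item edges of leverage below $\eps/d$;
\item edges with both ends in $\{u:t_u>1/\eps\}$, a set of size at most $2\eps p$;
\item edges at a node $u$ with $t_u\le1/\eps$ and more than $K$ neighbors.
\end{itemize}
Any other short edge $uv$ has an end $u$ with $t_u\le1/\eps$ and at most $K$ neighbors. It is nominated, because
\[
\mu^*_v=\frac{w_{uv}R_{uv}}{d_uR_{uv}}\ge\frac{\eps/d}{2\Gamma t_u}\ge\theta .
\]
Obtain $w'$ from $w$ by deleting the short monochromatic edges. Then $\|M(w')-I\|_*=O(\eps p)$ and $\mono_s(w')\le2p/\Gamma$. Lemma \ref{lem:fit} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:dense}}\label{app:dense}

By Lemma \ref{lem:fit}, it suffices to establish \eqref{goal} with probability at least $1/2$. We use Markov's inequality a bounded number of times, with constants large enough for this. In sums over regions, each term is in the units of its own region.

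\paragraph{Step 1: the projections.}
With high probability, in every region,
\begin{equation}\label{nys}
\|(G_{uv})_{u,v\in W}\|\le\beta:=\Lambda^{14}.
\end{equation}
This is the usual argument for column sampling. The matrix Chernoff bound \cite{tropp} says that a sum of independent positive semidefinite matrices of dimension at most $p$, with norms at most $1/\Lambda$ and total mean $I$, is $\succeq I/2$ except with probability $pe^{-\Lambda/8}$.

Put $y_u=X_u-X_{t_0}$ and $A=\beta I+\sum_{u\in W}y_u^{\otimes2}$. After conjugating by $A^{-1/2}$ and splitting $\beta I$ into small summands, the bound gives
\[
\beta I+\Lambda^{12}\sum_{u\in T}y_u^{\otimes2}\succeq A/2 .
\]
Testing on vectors orthogonal to $\{y_u:u\in T\}$ yields $\sum_{u\in W}\xi_u^{\otimes2}\preceq\beta I$, which is \eqref{nys}.

By Markov's inequality, $\sum_W(|T|-1)=O(\Lambda^{-12}p)$. So (F3), \eqref{units} and Cauchy--Schwarz give
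\begin{equation}\label{smooth}
\sum_W\sum_{u\in W}\sum_{v\in V}w_{uv}\|\phi_u-\phi_v\|=O(\Lambda^{-6}p).
\end{equation}

By \eqref{polar}, the true and empirical squared distances between convex combinations of nodes of $W$ differ by at most $2\lambda\Lambda$. By Pythagoras, the true point with the coefficients of $\hat\phi_u$ is then within $2\sqrt{\lambda\Lambda}$ of $\phi_u$. Hence $\|\hat\phi_u-\hat\phi_v\|=\|\phi_u-\phi_v\|+O(\sqrt{\lambda\Lambda})$ on $W$. Since $G_{uv}=\langle\xi_u,X_v-X_{t_0}\rangle$, we also get
\begin{equation}\label{green}
|\hat G_{uv}-G_{uv}|\le C\sqrt\lambda\,(\Lambda+R_{uv})\qquad(u\in W,\ v\in V).
\end{equation}

\paragraph{Step 2: little leverage is separated.}
Call a true edge \emph{rigid} if $R_{uv}\le\Gamma^2\min(\rho_u,\rho_v)$. Call it \emph{broken} if it is rigid and its ends lie in different clusters.

The ends of a rigid edge have values of $\hat\rho$ within a factor $2\Gamma^2$. So they lie in different bands with probability $O(\log\Gamma/\log\Lambda)=O(\eps)$. Within a band, they lie in different regions with probability $O(\Gamma\Lambda^{-1/4}\log p)=O(\eps)$. By (A2) and \eqref{smooth}, the expected leverage separated within regions is $O(\Lambda\cdot\Lambda^3\log p\cdot\Lambda^{-6}p)$. Thus we may assume that the broken edges have total leverage $O(\eps p)$.

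\paragraph{Step 3: geometry of a large cluster.}
Fix $z=\phi_q$ for some $q\in Q$. For $u\in Q$,
\[
\|\phi_u-z\|\le2\Lambda^{-3},\qquad
\|X_u-z\|^2=G_{uu}+\|\phi_u-z\|^2\le\Lambda .
\]
A center $o$ has $\|X_o-z\|=O(\Lambda^{-3})$ and $G_{oo}\le\alpha$. Since $R_{uo}\ge1$, every other $u\in Q$ then has $G_{uu}\ge1/2$. So the center is unique. With or without a center, every non-center has $G_{uu}\ge3\alpha$ and hence lies outside $T$.

For a member $u$, (F3) gives $1=\sum_vw_{uv}(G_{uu}-G_{uv})\ge\alpha\kappa_u$. Therefore $\kappa_u\le\Lambda^6$.

Let $u\in Q$, $v\ne u$ and $G_{uv}\le2\alpha$. Then $R_{uv}\ge\|\xi_u-\xi_v\|^2\ge G_{uu}-4\alpha$ and $R_{uv}\ge1$. Consequently
\begin{equation}\label{weak}
\|X_u-z\|^2\le3R_{uv},\qquad
\rho_u\le CR_{uv}/\Gamma\ \text{ if $u$ is neither a member nor the center.}
\end{equation}

Now let $u$ be a member and $0\le a_v\le w_{uv}\chi(G_{uv})$. Positivity and harmonicity of $G$ give
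\[
\Big\|\sum_va_v\xi_v\Big\|^2\le\sum_va_v\sum_yw_{uy}G_{yv}
=d_u\sum_va_vG_{uv}\le2\alpha d_u^2 .
\]
Writing $X_v-z=\xi_v+(\phi_v-\phi_u)+(\phi_u-z)$, we obtain
\begin{equation}\label{bary}
\Big\|\sum_va_v(X_v-z)\Big\|\le B_u:=C\Lambda^{-3}d_u+\sum_vw_{uv}\|\phi_u-\phi_v\|.
\end{equation}
By \eqref{smooth}, the sum of $B_u$ over all members of all clusters is $O(\Lambda^{-3}p)$.

\paragraph{Step 4: the coloring.}
By \eqref{green}, every pair in a large cluster with $G_{uv}>\alpha$ is a candidate, and every candidate there has $G_{uv}\ge\alpha/4$. By \eqref{nys}, each node belongs to at most $\max(N,16\beta^2/\alpha^2)=N$ candidates.

Call $u$ \emph{light} if $t_u\le K$. All but $2p/K$ nodes are light. For a candidate with light ends, Lemma \ref{lem:row} with $f=\mathbf 1_v$ gives $|c_{uv}-w_{uv}|\le1/K$. For a light member, apply the lemma to $f=\chi(G_{u\cdot})$, whose energy is at most $\Lambda/\alpha^2$. Combining this with \eqref{green} and $\sum_v\tilde w_{uv}(\Lambda+R_{uv})\le CK^2\Lambda$ gives $|\hat\kappa_u-\kappa_u|\le2\Lambda^{-4}$. In the remaining cases the two errors are at most $1$ and $\Lambda^6$. Hence
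\begin{equation}\label{est}
\sum_{\text{candidates}}|c_{uv}-w_{uv}|=O(Np/K),\qquad
\sum_{\text{members}}|\hat\kappa_u-\kappa_u|=O(\Lambda^{-4}p).
\end{equation}

The graph $c$ has total weight at most $Np$, and $s^*$ has monochromatic $c$-weight $O(Np/K)$. By (A1), we may assume that $\sigma$ has monochromatic $c$-weight $O(Np/\sqrt K)=O(\Lambda^{-14}p)$.

Charging each split to its smaller side shows that the $c$-weight between parts is $O(\Lambda^{-4}p\log^2p)$. By \eqref{est} and \eqref{units}, the true candidate edges that are monochromatic under $s$ therefore have leverage $O(p/\Lambda)$.

Within a part, consider the cut between $\{\sigma=s^*\}$ and $\{\sigma\ne s^*\}$. Every pair across it is monochromatic under $\sigma$ or $s^*$. By expansion, the smaller sides contain $O(\Lambda^{-10}p)$ nodes in total. So some choice of flips agrees with $s^*$ outside that many nodes.

Compare the algorithm's flips with that choice, using \eqref{est} and $\kappa_u\le\Lambda^6$. We get numbers $e_Q\ge0$ with $\sum_Qe_Q=O(\Lambda^{-4}p)$ such that, summing over the members of $Q$,
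\begin{equation}\label{balance}
\Big|\sum s_u\kappa_u\Big|\le\Big|\sum s^*_u\kappa_u\Big|+e_Q\quad\text{(no center)},
\qquad s_o\sum s_u\kappa_u\le e_Q\quad\text{(center $o$)}.
\end{equation}

\paragraph{Step 5: removing weak parts.}
We now construct $w'$, starting from $w$. At a member $u$ of $Q$, classify the weak part of $uv$ by the first applicable rule:
\begin{itemize}
\item \emph{inner}, if $v$ is a member or the center of $Q$;
\item \emph{idle}, if $uv$ is broken or $R_{uv}>\Gamma^2\rho_u$;
\item \emph{loose}, otherwise.
\end{itemize}
Let $j_u$ be the idle weight at $u$, and $f_v$ the loose weight from members of $Q$ to $v$. Put $J=\sum j_u$ and $F=\sum f_v$.

A nonzero loose part has $R_{uv}\le\Lambda$ and $\rho_v\le CR_{uv}/\Gamma$. For $v\in Q$ the second bound is \eqref{weak}. For $v\notin Q$ the edge is not rigid, so $R_{uv}>\Gamma^2\rho_v$. Members satisfy $\|X_u-z\|^2\le C\Gamma\rho_u$. With \eqref{weak} and Step 2, these facts give
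\begin{equation}\label{cheap}
\sum_Q\sum_uj_u\|X_u-z\|^2=O(\eps p),\qquad\sum_Q\sum_vf_v\rho_v=O(p/\Gamma).
\end{equation}

Remove all inner and loose parts, counting a part between two members once. No edge is claimed by two clusters: if it is loose at $u$ and $v$ is a member elsewhere, then it is idle at $v$.

Put $P_v=(X_v-z)^{\otimes2}$. Expand each $(X_u-X_v)^{\otimes2}$ as $P_u+P_v$ minus two cross terms, and group the cross terms by a member endpoint. By \eqref{bary}, their total trace norm over all clusters is at most $2\sqrt\Lambda\sum_uB_u$. The terms $P_o$ contribute $O(\Lambda^{-6}p)$. Thus, up to a total trace-norm error $O(p/\Lambda)$, the matrices removed for the clusters $Q$ are
\begin{equation}\label{star}
\sum_{\text{members}}(\kappa_u-j_u)P_u+\sum_vf_vP_v .
\end{equation}

\paragraph{Step 6: inserting balanced edges.}
For each large cluster we build two measures $a,b$ of equal mass, one for each color. Start by giving each member $u$ mass $\kappa_u$ on side $s_u$.

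Suppose that there is no center. Inner parts cancel in $\sum s^*_u\kappa_u$, because the true graph is bipartite. By \eqref{balance}, the two sides differ by at most $J+F+e_Q$. We remove the difference in three stages.
\begin{enumerate}
\item For a suitable $\tau\in[0,1]$, subtract $\tau j_u$ at the members of the heavier side and add $\tau j_u$ at the others. This leaves a difference of at most $F+e_Q$.
\item Scale down the heavier side by total mass at most $e_Q$. This leaves at most $F$.
\item Add a suitable fraction of $f$ to one side and the rest to the other.
\end{enumerate}
If there is a center, add $f/2$ to both sides. If side $s_o$ is heavier, scale its members down by total mass at most $e_Q$. Otherwise put the missing mass, which is at most $\sum_{u\in Q}d_u$, on $o$.

Let $A$ be the common mass. If $A>0$, add weight $a_ub_v/A$ to the edge $uv$ for every ordered pair $(u,v)$. Loops have no effect. The added matrix is
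\[
\sum_v(a_v+b_v)P_v-\frac{\bar a\bar b^T+\bar b\bar a^T}{A},\qquad
\bar a=\sum_va_v(X_v-z),\quad\bar b=\sum_vb_v(X_v-z).
\]
The first sum differs from \eqref{star} in trace norm by at most
\[
2\sum_uj_u\|X_u-z\|^2+\Lambda e_Q+C\Lambda^{-6}\sum_{u\in Q}d_u .
\]
Summed over $Q$, this is $O(\eps p)$.

For the second term, $\|\bar b\|/A\le2\sqrt\Lambda$. Members have mass at most $2\Lambda^6$. So \eqref{nys} and $|Q|>N$ give
\[
\Big\|\sum_{\text{members}}a_u\xi_u\Big\|\le2\Lambda^{13}\sqrt{|Q|}\le\Lambda^{-7}|Q|.
\]
Applying \eqref{bary} to the loose mass, we get
\[
\|\bar a\|\le\Lambda^{-7}|Q|+C\Lambda^{-3}\sum_{u\in Q}d_u+\sum_{\text{members}}B_u .
\]
Hence the second terms have total trace norm $O(p/\Lambda)$.

A new monochromatic edge must have an end that carries loose mass. By \eqref{cheap}, the new edges contribute $O(p/\Gamma)$ to $\mono_s$.

\paragraph{Step 7: the remaining edges.}
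Delete what is left of the original broken edges and monochromatic candidate edges. By Steps 2 and 4, this costs $O(\eps p)$ in trace norm.

Every surviving original monochromatic edge has $\min(\rho_u,\rho_v)\le CR_{uv}/\Gamma$. This is clear if it is not rigid. If it is rigid, it lies in a large cluster and is not a candidate, so $G_{uv}\le\alpha$. Had it a member as an end, it would have been removed entirely in Step 5. So one end is neither a member nor the center, and \eqref{weak} applies.

Altogether $\|M(w')-I\|_*=O(\eps p)$ and $\mono_s(w')=O(p/\Gamma)$. This is \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\paragraph{Step 1: the source problem.}
By the PCP theorem \cite{pcp}, it is $\mathsf{NP}$-hard to distinguish satisfiable 3-SAT instances from those in which every assignment violates a fixed fraction of the clauses. Standard gadgets transfer this to 2-in-4-SAT.

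Introduce a global variable $z$, which by symmetry we regard as true. The clause $(x,x,y,y)$ expresses negation, and $(z,x,y,y')$ says that exactly one of $x,y,y'$ is true. A disjunction $l_1\vee l_2\vee l_3$ holds exactly when, for some auxiliary $y_1,\dots,y_4$, each of the triples
\[
(\neg l_1,y_1,y_2),\qquad(l_2,y_2,y_3),\qquad(\neg l_3,y_3,y_4)
\]
has exactly one true entry. Use fresh auxiliary variables and negations for each disjunction.

So, for some $c_1>0$, it is $\mathsf{NP}$-hard to distinguish satisfiable instances from those in which every assignment violates at least $c_1m$ clauses. The variable $z$ makes the graph of Section \ref{sec:hard} connected. Let $N$ be the least power of two above $m^{3/(1-2a)}$. Then $p$ is polynomial in $m$, and $mn^2/N\to0$.

\paragraph{Step 2: the samples hide the assignment.}
Fix the value at one cloud node to zero; the samples are recovered by centering. Let $\bar x_1,\dots,\bar x_4$ be the cloud averages in a clause, and $\bar x$ their mean. The wiring edges from a port $u$ to cloud $i$ contribute
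\[
(x_u-\bar x_i)^2+\frac1N\sum_{v\in\text{cloud }i}(x_v-\bar x_i)^2
\]
to the energy. Summed over the ports of a connector, the second terms do not depend on the wiring.

Eliminating $a',b'$ leaves a unit-weight $K_4$ on the ports. Integrating out the ports therefore leaves a fixed positive multiple of $\sum_{i<j}(\bar x_i-\bar x_j)^2$. So the law of the nodes outside the connectors does not depend on the wiring. As each clause has $N$ connectors, $\operatorname{Var}(\bar x_i-\bar x_j)\le C/N$.

Given those nodes, the connectors are independent Gaussian vectors with a fixed nonsingular covariance. A connector with bijection $\pi$ has mean
\[
\bar x\mathbf 1+H\,(\bar x_{\pi(u)}-\bar x)_{u\text{ port}},
\]
where $H$ is a fixed $6\times4$ matrix. Let $P_0$ be the law obtained by dropping the second term. It can be sampled in polynomial time, to polynomially many bits and with negligible error, without knowing an assignment.

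Suppose that the instance is satisfiable, and choose a proper bijection independently and uniformly for each connector. Each port goes to a uniformly random cloud, so the dropped term has mean zero.

Condition on all $n$ samples outside the connectors. For one connector, stack the dropped terms over the samples and whiten them, obtaining a random vector $h$. With probability $1-o(1)$ over the conditioning, $\|h\|^2\le q:=Cn/N\le1$ for all connectors and bijections. For an independent copy $h'$, the $\chi^2$-divergence of the connector's mixture law from its law under $P_0$ is
\[
\mathbb E\,e^{\langle h,h'\rangle}-1
\le\mathbb E\langle h,h'\rangle+\mathbb E\langle h,h'\rangle^2\le q^2 .
\]
The total conditional Kullback--Leibler divergence is thus at most $mNq^2=O(mn^2/N)=o(1)$. So $n$ samples from the randomly wired bipartite graph are within total variation $o(1)$ of $P_0^{\otimes n}$.

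\paragraph{Step 3: a good fit reveals an assignment.}
Fix any wiring. Let $w'$ have bipartition $s$ and $\D=\D(w')\le\delta mN$, where $\delta\le1$. Put $M=M(w')$, and let $d'$ be the degrees of $w'$.

The eigenvalues $x\le2$ of $M$ satisfy $\sum(x-1)^2\le C\D$, and the others satisfy $\sum(x-1)\le C\D$. Hence, for symmetric $Z$ with $\|Z\|\le C$,
\begin{equation}\label{test}
|\tr Z(M-I)|\le C\big(\|Z\|_F\sqrt\D+\D\big).
\end{equation}
The matrix with columns $\Theta^{1/2}e_u/\sqrt{d_u}$ has norm at most $\sqrt2$. So the same bound holds for
\begin{equation}\label{test2}
\Big|\sum_{u,v}Z_{uv}\frac{(\Lo w'-\Theta)_{uv}}{\sqrt{d_ud_v}}\Big| .
\end{equation}
We use three test matrices.

(i) Call the edges of the paths and connectors \emph{local}. They form a bounded-degree graph and satisfy $w_{uv}\ge c\sqrt{d_ud_v}$. Suppose that $k$ of them are monochromatic, and hence absent from $w'$. Their adjacency matrix in \eqref{test2} gives $k\le C(\sqrt{k\D}+\D)$. So $k=O(\D)$.

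(ii) Degrees are bounded, and $\sum_ud_u^2=O(mN)$ because the path weights decay geometrically. The diagonal matrix with entries $d_u\operatorname{sign}(d'_u-d_u)$ in \eqref{test2} gives $\sum_u|d'_u-d_u|=O(\sqrt\delta\,mN)$.

(iii) Let $V_j$ consist of the clouds and connectors of clause $j$ and the adjacent halves of the paths, with midpoints assigned to either side. These sets partition $V$, and each has boundary weight $O(N2^{-t})=O(1)$. So $Z=\sum_j(\Theta^{1/2}\mathbf 1_{V_j})^{\otimes2}$ has bounded norm and rank at most $m$. By \eqref{test}, the $w'$-weights of the boundaries sum to $O(m+\D)$.

Since $w'$ has bipartition $s$, the quantity $|\sum_{u\in V_j}s_ud'_u|$ is at most the $w'$-weight of the boundary of $V_j$. By (ii) and (iii),
\[
\sum_j\Big|\sum_{u\in V_j}s_ud_u\Big|=O(\sqrt\delta\,mN+m).
\]
In the inner sum, local edges inside $V_j$ cancel unless they are monochromatic. The wiring contributes exactly $1$ to the degree of each cloud node and each port. In a connector with no monochromatic edge, the colors of the ports sum to zero. With (i), this gives
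\[
\sum_j\Big|\sum_{u\text{ in a cloud of clause }j}s_u\Big|=O(\sqrt\delta\,mN+m).
\]

Assign to each variable the majority color of its clouds. A path with no monochromatic edge has ends of equal color. By (i) and expansion, only $O(\D)$ cloud nodes disagree with their variable. After these are corrected, each violated clause contributes at least $2N$ to the last sum. So at most $O(\sqrt\delta\,m+m/N)$ clauses are violated.

\paragraph{Step 4: the reduction.}
Loss at most $c/\log p$ implies $\D\le CcmN$. For a small absolute $c$ and large $m$, Step 3 then gives fewer than $c_1m$ violated clauses.

Run the assumed algorithm on samples from $P_0$, two-color its output, and form the majority assignment. Accept if it violates fewer than $c_1m$ clauses. No-instances are never accepted. By Steps 2 and 3, satisfiable instances are accepted with probability at least $2/3-o(1)$. Hence $\mathsf{NP}=\mathsf{RP}$. \qed

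\end{document}
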